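\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}

\title{A Cubic Depth--Width Law for Parallel Sampling\\
from Lipschitz Convex Tilts of a Gaussian}
\author{Claude}
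\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much can parallel queries accelerate log-concave sampling when the potential is not smooth? We consider densities proportional to $\exp(-f(x)-|x|^2/2)$ on $\R^d$, where $f$ is convex and $G$-Lipschitz. We count rounds of first-order queries and leave computation unrestricted. Known dimension-free samplers use about $G^2$ rounds, and in high dimension $\Omega(G^2)$ rounds of polynomial width are needed just to locate the mode. We prove that $O(G^{2/3}\log^4(G/\eps))$ rounds of $\poly(G/\eps)$ queries suffice to sample with total variation error $\eps$. Neither bound depends on $d$.

We then determine the tradeoff between depth and width. For constant error, dimension $d\ge G^2$, and any width $W$ above a fixed power of $G$, the optimal number of rounds is $(1+G^2/\log W)^{1/3}$, up to factors polylogarithmic in $G$. At polynomial width, $d\ge G^{4/3}$ is enough for this conclusion. The lower bound holds when the mode is known and applies to every local oracle.
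\end{abstract}

\tableofcontents

\section{Introduction}

Does parallelism help a sampler when the potential has no smoothness to exploit? For smooth strongly log-concave targets with fixed condition number, $O(\log d)$ rounds of polynomially many queries suffice \cite{ZS25}, and Dogariu \cite{Dog26} recently proved that this is optimal. The algorithm depends on a Lipschitz gradient, which makes Picard iteration contract. Many targets have no such bound, including those built from hinge, quantile or absolute-deviation losses. In nonsmooth convex optimization the corresponding question has a well-known negative answer: in high dimension, polynomially large batches do not improve on the subgradient method \cite{Nem94}. The known dimension-free samplers for nonsmooth potentials take about as many steps as the subgradient method, so one might expect the same barrier for sampling.

We show that there is no such barrier. For Lipschitz convex tilts of a Gaussian, parallel queries reduce the number of rounds to the cube root of the previous bound, in every dimension. We prove that this is optimal in high dimension, and we determine how the number of rounds continues to fall as batches grow from polynomial to exponential size.

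\paragraph{Problem setting.}
Let $\gamma=\gamma_d$ be the standard Gaussian measure on $\R^d$.

\begin{assumption}[Lipschitz convex tilt]\label{ass:main}
Let $G\ge2$. The target is $\pi_f\propto e^{-f}\gamma$, where $f:\R^d\to\R$ is convex and $G$-Lipschitz. We write $\cF_{d,G}$ for the class of such $f$.
\end{assumption}

The potential is thus $V=f+|\cdot|^2/2$. A regularizer $\mu|x|^2/2$ reduces to this case with $G/\sqrt\mu$ in place of $G$, and any other known nondegenerate Gaussian reduces to it by an affine change of variables. The class contains posteriors with a Gaussian prior and a Lipschitz convex loss. It also contains the unconstrained form of the regularized exponential mechanism of differential privacy \cite{GLL22}.

\paragraph{Parallel oracle model.}
We use the model of \cite{Dog26}. A query at $x$ returns $f(x)$ and a subgradient. Queries are grouped into rounds, and a query may depend only on the random seed and on answers from earlier rounds. The \emph{depth} $T$ is the number of rounds, and the \emph{width} $W$ bounds the size of each round. Only queries are counted.

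\paragraph{Optimal depth for nonsmooth sampling.}
The proximal sampler handles $\cF_{d,G}$ with $\widetilde O(G^2)$ sequential queries \cite{GLL22}. To our knowledge, this was also the best bound on depth without a polynomial dependence on $d$. Our main result is the following.

\begin{theorem}[Upper bound]\label{thm:upper}
There is a universal constant $C$ such that for all $d\ge1$, $G\ge2$, $\eps\in(0,1/2]$ and $W\ge(G/\eps)^C$, some first-order sampler of width at most $W$ and depth at most
\[
C\Big(1+\frac{G^2}{\log W}\Big)^{1/3}\log^4(G/\eps)
\]
has total variation (TV) error at most $\eps$ for every $f\in\cF_{d,G}$.
\end{theorem}

The sampler needs neither the mode nor a warm start. The lower bound gives the algorithm the mode, and it allows a query to reveal anything determined by $f$ on arbitrarily small neighborhoods of the query point.

\begin{theorem}[Lower bound]\label{thm:lower}
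There is a universal constant $c>0$ with the following property. Let $W\ge G\ge2$ and $L=\log W\log G$. Suppose that a sampler of width $W$ and depth $T$, using any local oracle, has TV error at most $0.99$ for every $f\in\cF_{d,G}$ with $f\ge f(0)=0$. Then
\[
T\ge\Big\lfloor c\min\big\{(G^2/L)^{1/3},\,(d/L)^{1/2}\big\}\Big\rfloor .
\]
\end{theorem}

In particular, if $d\ge G^{4/3}$ and the width is a sufficiently large fixed power of $G$, the optimal depth at constant error is $\widetilde\Theta(G^{2/3})$. Tildes in our results hide powers of $\log G$ only.

\paragraph{A sharp depth--width tradeoff.}
Dogariu \cite{Dog26} determined the depth--width tradeoff for Gaussian targets. For smooth targets, that paper proves a stretched-exponential lower bound on width and asks whether a sampler can attain this shape. Our theorems give such a law for the Lipschitz class, with matching exponents. If $d\ge G^2$, the error is constant, and $T=\lceil G^a\rceil$ for a fixed $a\in(0,2/3)$, then the optimal width satisfies
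\begin{equation}
T^3\log W=\widetilde\Theta(G^2),\qquad\text{that is,}\qquad W=\exp\big(G^{2-3a+o(1)}\big).
\end{equation}

\paragraph{Sampling takes fewer rounds than finding the mode.}
Finding the mode is usually regarded as a cheap first step in log-concave sampling. For the present class it takes polynomially more rounds than sampling does.

\begin{theorem}[Mean and mode]\label{thm:meanmode}
Let $G\ge2$ and $\eps\in(0,1/2]$.
\begin{enumerate}
\item[(i)] In every dimension, $O(G^{2/3}\log^4(G/\eps))$ rounds of $\poly(G/\eps)$ first-order queries suffice to estimate both the mean of $\pi_f$, in Euclidean norm, and $\log\int e^{-f}d\gamma$ to within $\eps$, with probability $0.99$, for every $f\in\cF_{d,G}$.
\item[(ii)] Let $d\ge CG^4\log(GW)$. If an algorithm of width $W$ with a local oracle finds the mode of $\pi_f$ to within distance $1$ with probability $1/2$, for every $f\in\cF_{d,G}$, then its depth is at least $2^{-16}G^2$.
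\end{enumerate}
\end{theorem}

Part (ii) is a version of Nemirovski's bound \cite{Nem94}. We include its short proof so that the comparison is made within one model.

\paragraph{Open questions.}
Our bounds do not match when $d$ is polynomially smaller than $G^{4/3}$. We have not optimized the polynomial in the width, and we do not know whether depth $\widetilde O(G^{2/3})$ is compatible with $\widetilde O(G^2)$ total queries. The sampler performs exact operations on paths between rounds, and we make no claim about the parallel time of that computation. Finally, our smoothing step uses the Gaussian reference measure. It is open whether the same depth is possible with a general strongly convex regularizer or with constraints.

\subsection{Related work}

\paragraph{Parallel log-concave sampling.}
Parallel midpoint and Picard methods give polylogarithmic depth for well-conditioned smooth targets \cite{SL19,ACV24,ZS25}. Their depth bounds are at least linear in the condition number. We share their strategy of fixing the noise and solving for a whole trajectory. The lower bound of \cite{Dog26} concerns smooth targets at constant error. Zhou, Wang and Sugiyama \cite{ZWS25} give lower bounds that cover Lipschitz tilts, at width polynomial in $d$ and error exponentially small in $d$.

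\paragraph{Total query complexity.}
Nonsmooth potentials are commonly treated with the proximal sampler \cite{LST21}. Bounds quadratic in the Lipschitz constant, with no polynomial factor of $d$, appear in \cite{GLL22,FYC23}. Dimension-free query counts for exact sampling of Gaussian tilts are studied in \cite{Tilt26}. For smooth well-conditioned targets the total query complexity is subpolynomial \cite{Ope26} and superpolylogarithmic \cite{ZS26} in $d$.

\paragraph{Parallel convex optimization.}
The closest earlier work is that of Bubeck, Jiang, Lee, Li and Sidford \cite{BJLLS19}. Improving on randomized smoothing \cite{DBW12}, they minimize a $1$-Lipschitz convex function on the unit ball to accuracy $\eta$ in $\widetilde O(d^{1/3}\eta^{-2/3})$ rounds. We use two tools from this line of work. One batch of subgradients can be reweighted to estimate a smoothed gradient throughout a small ball \cite{BJLLS19,CJJ23}. Access to balls of radius $r$ lets one cross a distance $R$ in about $(R/r)^{2/3}$ steps \cite{MS13,CJJ20}. Our version of the second tool damps the momentum as in \cite{CHJJS22} and carries a monotone operator as in \cite{CLO17}. What we add is a formulation of sampling in which $R/r$ does not depend on the dimension.

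\paragraph{Zero-chain lower bounds.}
Our hard instances combine the chain of affine pieces from \cite{Nem94} with a shielding wall, an idea from \cite{BJLLS19}. The exponent $2/3$ is the one suggested by their $\widetilde\Omega(\sqrt d)$ lower bound and Remark~\ref{rem:opt}. We use a different wall, track the dependence on width, and keep the mode at the origin. As in \cite{Dog26}, the hidden structure is absent near the mode and affects typical samples.

\subsection{Statement of AI usage}
The results and text of this paper were produced by an AI model. The proofs have not been refereed or machine-checked.

\section{Proof ideas and intuition}

We ignore logarithmic factors in this section, apart from $\log W$.

\paragraph{Smoothing at no cost in dimension.}
Convolving $f$ with a Gaussian of variance $s$ can change it by $G\sqrt{sd}$. This is how the dimension enters parallel optimization. We smooth with the Ornstein--Uhlenbeck semigroup instead, obtaining convex functions $f_s$. The pointwise change can still be large. However, if $\nu=e^q\gamma$ with $q$ a $G$-Lipschitz function, then integration by parts gives
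\[
\Big|\frac{d}{ds}\E_\nu f_s\Big|=|\E_\nu\la\nabla q,\nabla f_s\ra|\le G^2 .
\]
On the measures that we encounter, smoothing therefore costs only $G^2s$, and it is harmless once $s\approx G^{-2}$. The smoothed potential then has condition number about $G^2$. Even a square-root dependence on the condition number would give only depth $G$, so we need to use all the intermediate scales.

\paragraph{Following a trajectory across scales.}
Run the Langevin diffusions for $f_s$ and $f_{s/2}$ with the same noise. Convexity and the estimate above show that the two trajectories are at distance $R\approx G\sqrt s$. One round of queries near a given path reveals $\nabla f_s$ on a tube of radius $r\approx\sqrt{s\log W}$ around it. The ratio $R/r\approx G/\sqrt{\log W}$ is the same at every scale. This suggests halving $s$ repeatedly and spending $(R/r)^{2/3}$ rounds each time.

\paragraph{A tower of springs.}
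The two distances above are in different norms. The distance $R$ is in $L^2$ over time, while the tube is a ball in $L^\infty$. Acceleration needs one Hilbert norm that controls both. To obtain it, we attach auxiliary particles to the diffusing point by springs of stiffness $2,4,\dots,2^J$. This does not change the stationary law of the point. The spring of stiffness $2^j$ dissipates a perturbation of frequency $2^j$ at rate about $2^j$. The total dissipation therefore behaves like the squared Sobolev $H^{1/2}$ norm in time. After a high-frequency correction, this norm controls $L^\infty$ with a loss of only $\sqrt J$. Auxiliary springs are a classical way to produce fractional friction \cite{Kup04}. Here they provide the geometry in which acceleration works.

\paragraph{The lower bound.}
We hide $N$ orthonormal directions in dimension $k\approx N^2\log W$, so that each round reveals at most one. Moving a distance $b$ along all of them lowers $f$ by about $Gb$. The Gaussian charges $Nb^2$ for the displacement and about $k$ for staying inside the wall. With $b^2\approx k/N$, the target makes this move once $G\gtrsim\sqrt{kN}$, that is, once $G^2\gtrsim N^3\log W$.

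\section{Setting}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and $[n]=\{1,\dots,n\}$. Logarithms are natural. The letters $c,C$ denote positive universal constants that may change between occurrences. We use the following standard facts.
\begin{itemize}
\item If $u$ is uniform on the unit sphere of $\R^n$, $n\ge2$, $|v|\le1$ and $\theta\in(0,1)$, then $\mathbb P(\la u,v\ra\ge\theta)\le e^{-n\theta^2/2}$ \cite{Tko12}.
\item If $\Pi\propto e^{-\mathcal V}$ and $\mathcal V$ is $\alpha$-strongly convex, then $\Pi$ satisfies the Poincar\'e and log-Sobolev inequalities
\[
\operatorname{Var}_\Pi g\le\frac1\alpha\E_\Pi|\nabla g|^2,\qquad
\operatorname{KL}(\nu\|\Pi)\le\frac1{2\alpha}\E_\nu\Big|\nabla\log\frac{d\nu}{d\Pi}\Big|^2 .
\]
If $\mathcal V$ is also smooth with Lipschitz gradient, the Langevin diffusion $d\Xi=-\nabla\mathcal V(\Xi)dt+\sqrt2\,dB$ is reversible for $\Pi$. Two solutions with the same noise satisfy $|\Xi_t-\Xi_t'|\le e^{-\alpha t}|\Xi_0-\Xi_0'|$. See \cite{BGL14}.
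\end{itemize}

\subsection{Query model}

An \emph{oracle} assigns an answer $\mathcal O(f,x)$, measurably, to each convex Lipschitz function $f$ and point $x$. It is \emph{local} if $\mathcal O(f,x)=\mathcal O(\tilde f,x)$ whenever $f=\tilde f$ on a neighborhood of $x$. For example, it may return the value, the whole subdifferential, and all derivatives that exist. A \emph{first-order} oracle returns $f(x)$ and any subgradient at $x$.

\begin{definition}[Parallel algorithm]
An algorithm of depth $T\ge1$ and width $W\ge1$ consists of a random seed and measurable rules, all independent of $f$. In round $t\in[T]$, the rules map the seed and the earlier answers to at most $W$ query points. After round $T$, they map the seed and all answers to an output. The TV error on $f$ is the TV distance between the law of the output and $\pi_f$.
\end{definition}

\section{Lower bound for Lipschitz tilts}\label{sec:lower}

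\subsection{Hard instances via a shielded chain}

Fix an integer $N\ge2$ and a width $W\ge1$. Set
\begin{equation}
\theta=\frac1{64N},\qquad k=\big\lceil2^{18}N^2\log(NW)\big\rceil ,
\end{equation}
and let $u_1,\dots,u_N\in\R^k$ be orthonormal.

\paragraph{Defining the wall.}
For $t\in[N]$ and $x\in\R^k$, put
\[
K_t=\{v:\ |v|\le1,\ \la u_j,v\ra\le\theta\text{ for all }j\le t\},\qquad
w_t(x)=\max_{v\in K_t}\Big(\la v,x\ra-\frac{|v|^2}2\Big).
\]
The maximizer $v_t(x)$ is the Euclidean projection of $x$ onto $K_t$. Far from the origin, the wall $w_t$ has slope $1$ in most directions, but its slope along $u_1,\dots,u_t$ is at most $\theta$.

\paragraph{Defining the chain.}
For $x\in\R^k$ and $b\ge0$, put
\[
p_j(x,b)=(1-8j\theta)b-\la u_j,x\ra-1,\qquad
h_t(x,b)=\max\{w_t(x),p_1(x,b),\dots,p_t(x,b)\},
\]
and let $h=h_N$. The function $h_t$ depends only on $u_1,\dots,u_t$.

\paragraph{Properties of the hard instances.}
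Let $r_t(x)$ be the distance from $x$ to the span of $u_1,\dots,u_{t-1}$. Consider the two conditions
\[
(\mathrm A_t):\ |\la u_j,x\ra|\le\theta r_t(x)\ \text{ for all }j\ge t,\qquad
(\mathrm B_t):\ \la u_j,v_t(x)\ra<\theta\ \text{ for all }j>t .
\]

\begin{lemma}[Properties of $h$]\label{lem:chain}
Let $t\in[N]$, $x\in\R^k$ and $b\ge0$.
\begin{enumerate}
\item[(i)] The function $h_t$ is convex, nonnegative, nondecreasing in $b$, and $1$-Lipschitz in each of $x$ and $b$. Also $h_t(0,0)=0$.
\item[(ii)] If $x$ satisfies $(\mathrm A_t)$, then $h(x,b)\ge b/2-1$.
\item[(iii)] If $x$ satisfies $(\mathrm A_t)$ and $(\mathrm B_t)$, then $h=h_t$ on a neighborhood of $(x,b)$.
\item[(iv)] If $a\ge b$, then $h(a\sum_ju_j,b)\le a/64$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:chain}.

\subsection{Derivation of lower bound}

The next lemma, proved in Appendix~\ref{app:hide}, says that an algorithm learns at most one direction per round.

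\begin{lemma}[One direction per round]\label{lem:hide}
Fix $\lambda>0$, a linear map $\Psi:\R^d\to\R^k$, and a convex Lipschitz function $\psi:\R^d\to[0,\infty)$. Let $(u_1,\dots,u_N)$ be a uniformly random orthonormal tuple, and set $f(z)=\lambda h(\Psi z,\psi(z))$. Let $z$ be the output of an algorithm of depth $T<N$ and width $W$ with a local oracle for $f$. Then $\Psi z$ satisfies $(\mathrm A_{T+1})$ with probability at least $0.999$.
\end{lemma}

\begin{proposition}[Parameterized lower bound]\label{prop:lower}
Suppose that
\[
G^2\ge CN^3\log(NW)\log N\qquad\text{and}\qquad d\ge CN^2\log(NW)\log N .
\]
Then there is a distribution over $f\in\cF_{d,G}$ with $f\ge f(0)=0$ on which every algorithm of depth less than $N$ and width $W$, with any local oracle, has average TV error at least $0.998$.
\end{proposition}

\begin{proof}
Set
\[
E=10k\log N,\qquad m=\lceil32E\rceil,\qquad \bar b=\sqrt{\frac{k\log N}{N}},\qquad G_0=\frac{64E}{\bar b}=640\sqrt{kN\log N}.
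\]
Then $8\le\bar b\le\min\{\sqrt k,\sqrt m\}$, and the hypotheses give $G_0\le G$ and $k+m\le d$. Write $z=(x,y,y')\in\R^k\times\R^m\times\R^{d-k-m}$. For uniformly random orthonormal $u_1,\dots,u_N$, define
\[
\psi(z)=\frac{\bar b\,|y|}{\sqrt m},\qquad f(z)=\frac{G_0}2\,h(x,\psi(z)),\qquad
S=\{z:\ h(x,\psi(z))<\psi(z)/2-1\}.
\]
By Lemma~\ref{lem:chain}(i), $f\in\cF_{d,G}$ and $f\ge f(0)=0$. By Lemmas~\ref{lem:hide} and~\ref{lem:chain}(ii), the output lies in $S$ with probability at most $0.001$. It remains to show that $\pi_f(S)\ge0.999$.

We first bound $\mathcal Z=\int e^{-f}d\gamma$ from below. Let $x^\circ=2\bar b\sum_ju_j$ and $\rho=\bar b/32$. If $|x-x^\circ|\le\rho$ and $|y|\le2\sqrt m$, then Lemma~\ref{lem:chain}(i),(iv) give $h\le\bar b/16$, and hence $f\le2E$. The centered ball of radius $\rho$ is symmetric and contains the cube of half-side $\rho/\sqrt k\le1$. Therefore
\[
\gamma_k(|x-x^\circ|\le\rho)\ge e^{-|x^\circ|^2/2}\Big(\frac{\rho}{3\sqrt k}\Big)^k
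\ge N^{-2k}(128\sqrt N)^{-k}\ge N^{-9.5k}.
\]
Markov's inequality gives $\gamma_m(|y|\le2\sqrt m)\ge3/4\ge N^{-k/2}$. Thus $\mathcal Z\ge e^{-3E}$.

If $z\notin S$ and $|y|\ge\sqrt m/2$, then $h\ge\bar b/4-1\ge\bar b/8$, so $f\ge4E$. The chi-square Chernoff bound gives $\gamma_m(|y|<\sqrt m/2)\le(e^{3/4}/4)^{m/2}\le e^{-m/8}\le e^{-4E}$. Since $f\ge0$, we conclude that
\[
\pi_f(S^c)\le2e^{-4E}/\mathcal Z\le2e^{-E}\le0.001. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $N$ be the claimed lower bound. We may assume $N\ge2$. If $c$ is small then $N\le G\le W$, so $\log(NW)\log N\le2L$. The hypotheses of Proposition~\ref{prop:lower} then hold for small $c$, and so $T\ge N$.
\end{proof}

\subsection{Finding the mode}

\begin{proof}[Proof of Theorem~\ref{thm:meanmode}(ii)]
Suppose that $1\le T<2^{-16}G^2$, so that $G>256$. Take $N=2T$, which gives $k\le d$. Let $x$ denote the first $k$ coordinates, put $\lambda=G/(128N)$, and let $f=G\lambda\,h(x/\lambda,4)\in\cF_{d,G}$.

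By Lemma~\ref{lem:chain}(iv), the potential at $4\lambda\sum_ju_j$ is at most $G\lambda/16+8N\lambda^2=G\lambda/8$. The mode $x^\star$, whose other coordinates vanish, therefore satisfies $h(x^\star/\lambda,4)\le1/8$ and $|x^\star|^2\le G\lambda/4\le(G/32)^2$. Since $p_j\le h$ and $8j\theta\le1/8$, we get $\la u_j,x^\star\ra\ge2\lambda$ for every $j$.

By Lemma~\ref{lem:hide}, with probability $0.999$ the output satisfies $|\la u_j,x\ra|\le\theta|x|$ for all $j>T$. If also $|x-x^\star|\le1$, then $\theta|x|\le\theta G/2=\lambda$. This forces $|x-x^\star|\ge\lambda\sqrt T=G/(256\sqrt T)>1$, a contradiction. The average success probability is thus at most $0.001$.
\end{proof}

\section{Upper bound for Lipschitz tilts}\label{sec:upper}

Fix $f\in\cF_{d,G}$ and $\eps\in(0,1/2]$. Throughout this section,
\begin{equation}\label{eq:params}
\ell=\log\frac G\eps,\qquad\delta=\frac{\eps^2}{1000},\qquad
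J=\big\lceil\log_2\big(8G^2\log(2/\delta)\big)\big\rceil,\qquad\tau=3J\log\frac{JG}\delta .
\end{equation}
Thus $J\le C\ell$ and $\tau\le C\ell^2$. The smoothing scales are $s_i=2^{-i}$ for $0\le i\le J$, and the last one satisfies
\begin{equation}\label{eq:last}
\frac1{16\log(2/\delta)}\le G^2s_J\le\frac1{8\log(2/\delta)} .
\end{equation}
We call a quantity \emph{polynomial} if it is at most $(G/\eps)^C$. The five lemmas stated without proof are proved in Appendix~\ref{app:upper}.

\subsection{Dimension-free smoothing}

For $s\ge0$, let $\sigma_s=\sqrt{1-e^{-2s}}$ and
\[
f_s(x)=\E_{g\sim\gamma}f(e^{-s}x+\sigma_sg),\qquad\pi_s\propto e^{-f_s}\gamma .
\]
Each $f_s$ is convex and $G$-Lipschitz. For $s>0$ it is smooth, and
\begin{equation}\label{eq:grad}
\nabla f_s(x)=e^{-s}\,\E\,\nabla f(e^{-s}x+\sigma_sg).
\end{equation}
Differentiating the Gaussian density gives $\nabla^2f_s(x)=e^{-2s}\sigma_s^{-1}\E[\nabla f(e^{-s}x+\sigma_sg)g^\top]$. Since $e^{-s}/\sigma_s\le(2s)^{-1/2}$, the gradient of $f_s$ is $G/\sqrt s$-Lipschitz.

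\begin{lemma}[Smoothing error]\label{lem:bias}
Let $\nu=e^q\gamma$ be a probability measure, where $q$ is $G'$-Lipschitz. For $0\le s'<s$ and $\lambda\in\R$,
\[
\log\E_\nu\exp\big(\lambda(f_s-f_{s'})\big)\le sG\big(G'|\lambda|+G\lambda^2\big).
\]
\end{lemma}

\subsection{Langevin dynamics with a tower of springs}

\paragraph{The path space.}
Let $H$ be the space of absolutely continuous paths $u:[0,\tau]\to\R^d$ with $u(0)=0$ and $\dot u\in L^2$. We write $\|\cdot\|_2$, $\la\cdot,\cdot\ra_2$ and $\|\cdot\|_\infty$ for the usual norms and inner product on paths. For $u\in H$ and $j\in[J]$, define the moving average $u_j\in H$ by
\[
\dot u_j=2^j(u-u_j),\qquad u_j(0)=0 .
\]
Then set
\begin{equation}
\cD(u)=\|u\|_2^2+\sum_{j=1}^J2^j\|u-u_j\|_2^2,\qquad
\|u\|_H^2=\cD(u)+2^{-J}\|\dot u\|_2^2,\qquad
\cK u=\dot u+\sum_{j=1}^J\dot u_j .
\end{equation}
The map $u\mapsto u_j$ is linear and bounded on $L^2$. So $\|\cdot\|_H$ is a Hilbert norm, equivalent to the usual Sobolev norm on $H$.

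\begin{lemma}[The spring norm]\label{lem:norm}
For every $u\in H$:
\begin{enumerate}
\item[(i)] $\|u\|_\infty\le6\sqrt J\,\|u\|_H$.
\item[(ii)] $\la\cK u+u,u\ra_2\ge\cD(u)$ and $\la\cK u+u,\dot u\ra_2\ge\|\dot u\|_2^2$. In particular, $\la\cK u,u\ra_2\ge0$.
\item[(iii)] $\cD(u)\le2^{J+4}\|u\|_2^2$ and $\|\cK u\|_2\le2^{J/2+1}\|u\|_H$.
\end{enumerate}
\end{lemma}

\paragraph{The dynamics.}
On $(\R^d)^{J+1}$, let
\[
Q(x,y_1,\dots,y_J)=\frac{|x|^2}2+\sum_{j=1}^J\frac{2^j|x-y_j|^2}2,\qquad\Gamma\propto e^{-Q}.
\]
Under $\Gamma$, the coordinate $x$ has law $\gamma$ and is independent of $(y_j-x)_{j\in[J]}$. Hence the measure $\Pi_s\propto e^{-f_s(x)}\Gamma$ has $x$-marginal $\pi_s$.

Draw one initial point from $\Gamma$ and one independent Brownian motion. Use them to run the Langevin diffusion for $Q$, and also the one for $Q+f_s(x)$ at each scale $s$. Let $Z$ and $X^s$ be the $x$-coordinates of these diffusions on $[0,\tau]$. The process $Z$ does not depend on $f$, and it is part of the sampler's seed. The unknown is the correction $U^s=X^s-Z$.

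When we subtract the two systems, the noise cancels. The differences of the $y_j$-coordinates are the moving averages of $U^s$. Thus $U^s\in H$, and the $x$-coordinate gives
\begin{equation}\label{eq:path}
\cK U^s+U^s+\nabla f_s(Z+U^s)=0 .
\end{equation}

\begin{lemma}[Properties of the dynamics]\label{lem:dyn}
For $s\in(0,1]$:
\begin{enumerate}
\item[(i)] $\cD(U^s)\le G^2\tau$ and $\|\dot U^s\|_2\le G\sqrt\tau$.
\item[(ii)] For each $t\in[0,\tau]$, $\Law(X_t^s)=e^q\gamma$ for some $3\sqrt JG$-Lipschitz function $q$.
\item[(iii)] $\TV(\Law(X^s_\tau),\pi_s)\le\delta$.
\end{enumerate}
\end{lemma}

These lemmas give the central estimate. Trajectories at neighboring scales are close, in a Hilbert norm that controls the uniform norm, with no dependence on $d$.

\begin{proposition}[Distance between scales]\label{prop:close}
With probability at least $1-\delta$,
\[
\|U^{s_{i-1}}-U^{s_i}\|_H^2\le C\ell^4G^2s_i\qquad\text{for all }i\in[J].
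\]
\end{proposition}

\begin{proof}
Write $s=s_{i-1}$, $X=X^s$, $X'=X^{s/2}$ and $\varphi=f_s-f_{s/2}$. Subtract the two instances of \eqref{eq:path} and pair with $X-X'=U^s-U^{s/2}$. Lemma~\ref{lem:norm}(ii) and the convexity of $f_s$ and $f_{s/2}$ give
\begin{align*}
\cD(X-X')&\le\int_0^\tau\Big(\la\nabla f_s(X_t),X_t'-X_t\ra+\la\nabla f_{s/2}(X_t'),X_t-X_t'\ra\Big)dt\\
&\le\int_0^\tau\big(\varphi(X_t')-\varphi(X_t)\big)\,dt .
\end{align*}
By Jensen's inequality in $t$, Lemma~\ref{lem:dyn}(ii), and Lemma~\ref{lem:bias} with $\lambda=\pm1$, both
\[
\E\exp\Big(\frac1\tau\int_0^\tau\varphi(X_t')\,dt\Big)\qquad\text{and}\qquad
\E\exp\Big(-\frac1\tau\int_0^\tau\varphi(X_t)\,dt\Big)
\]
are at most $\exp(4\sqrt JG^2s)$. By Markov's inequality, except with probability $\delta/J$,
\[
\cD(X-X')\le2\tau\big(4\sqrt JG^2s+\log(2J/\delta)\big)\le C\ell^4G^2s_i .
\]
The last step uses $G^2s_i\ge c/\ell$, which follows from \eqref{eq:last}. By Lemma~\ref{lem:dyn}(i), the remaining term of $\|X-X'\|_H^2$ is at most $4\tau G^2s_J$. A union bound over $i$ finishes the proof.
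\end{proof}

\subsection{Acceleration with local gradient estimates}

Equation~\eqref{eq:path} involves both a convex gradient and the nonsymmetric operator $\cK$. We use the following form of ball acceleration, which allows for such an operator and for inexact gradients.

\begin{lemma}[Ball acceleration with a monotone term]\label{lem:accel}
Let $F$ be a convex function with $\beta$-Lipschitz gradient on a real Hilbert space. Let $K$ be a known linear operator with $\|K\|\le\beta$ and $\la Ku,u\ra\ge0$ for all $u$. Suppose that $\nabla F(x^\star)+Kx^\star=0$, and put
\[
B(x)=F(x)-F(x^\star)-\la\nabla F(x^\star),x-x^\star\ra .
\]
Fix a point $x_0$, radii $0<r\le R$ and $\zeta\in(0,1/2]$, and let $n=\lceil(R/(r\zeta))^C\rceil$. There is a deterministic procedure, accessing $F$ only through approximate evaluations of $\nabla F$, with the following properties.
\begin{enumerate}
\item[(i)] It has at most $C(R/r)^{2/3}\log(1/\zeta)$ phases. In each phase it first fixes a center $y$ and then makes at most $n$ adaptive evaluations, all within distance $r$ of $y$.
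\item[(ii)] If $\|x_0-x^\star\|\le R$ and every evaluation has error at most $\beta R/n$, then its output satisfies $B(x)\le\zeta\beta R^2$.
\end{enumerate}
\end{lemma}

We apply the lemma in $H$, for $s\in[s_J,1]$, with
\begin{equation}\label{eq:FK}
F_s(u)=\int_0^\tau\Big(f_s(Z_t+u(t))+\frac{|u(t)|^2}2\Big)dt,\qquad
\la Ku,v\ra_H=\la\cK u,v\ra_2,\qquad\beta=2^{J/2+1}G .
\end{equation}
Since $\|\cdot\|_2\le\|\cdot\|_H$, the gradient of $F_s$ in $H$ has Lipschitz constant at most $1+G/\sqrt s\le\beta$. Lemma~\ref{lem:norm} gives the conditions on $K$, and \eqref{eq:path} says that we may take $x^\star=U^s$. The quadratic term in $F_s$ gives
\begin{equation}\label{eq:breg}
B(u)\ge\tfrac12\|u-U^s\|_2^2 .
\end{equation}

The next lemma lets us carry out a whole phase in one round. It combines the reweighted estimator of \cite{CJJ23} with a uniformly random time. The path $Z$ is therefore never discretized, which keeps the width independent of $d$.

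\begin{lemma}[Gradients on a ball from one batch]\label{lem:est}
Fix $Z$, $s\in(0,1]$, $y\in H$ and an integer $m\ge1$. There is a random batch of $m$ queries, whose law depends only on $Z,s,y$, with the following property. For every fixed $u\in H$ with
\[
\|u-y\|_H\le\frac{\sqrt{s\log W}}{6\sqrt J},
\]
the batch and its answers give an estimate $\widehat\nabla(u)\in H$ such that
\[
\E\|\widehat\nabla(u)-\nabla F_s(u)\|_H^2\le36J\tau^2G^2\sqrt W/m .
\]
\end{lemma}

\subsection{The sampler}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We first approximate $U^{s_J}$. We then turn its endpoint into a sample from $\pi_{s_J}$, and finally remove the smoothing.

\medskip\noindent\emph{Step 1: following the trajectory.}
The set $\mathcal C=\{u\in H:\|\dot u\|_2\le G\sqrt\tau\}$ is convex and closed in $L^2$. It contains every $U^s$, by Lemma~\ref{lem:dyn}(i). Choose $\eta>0$, with $1/\eta$ polynomial, such that
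\begin{equation}\label{eq:eta}
2^{J+4}\eta^2\le G^2s_J\qquad\text{and}\qquad4\eta G\sqrt\tau\le\delta^4/G^2 .
\end{equation}
For a large universal constant $C_1$, set
\[
R_i=C_1\ell^2G\sqrt{s_i},\qquad
r_i=\min\Big\{R_i,\frac{\sqrt{s_i\log W}}{6\sqrt J}\Big\},\qquad
\zeta_i=\min\Big\{\frac12,\frac{\eta^2}{2\beta R_i^2}\Big\}.
\]
Start from $\widehat U_{-1}=0$. For $i=0,\dots,J$, run the procedure of Lemma~\ref{lem:accel} on $F_{s_i}$, from $\widehat U_{i-1}$, with parameters $r_i,R_i,\zeta_i$. Let $\widehat U_i$ be the $L^2$ projection of its output onto $\mathcal C$.

Each phase takes one round. Once its center is fixed, submit $n$ independent batches from Lemma~\ref{lem:est} together, and use the $j$th batch for the $j$th evaluation. Conditionally on $Z$ and the earlier rounds, the $j$th evaluation point depends only on batches $1,\dots,j-1$. So the variance bound of Lemma~\ref{lem:est} applies to it.

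The quantities $R_i/r_i$, $1/\zeta_i$ and $1/R_i$ are polynomial, uniformly in $W$. Hence the total number of evaluations and the inverses of their tolerances are polynomial. By Chebyshev's inequality and a union bound, batches of size $m\le(G/\eps)^C\sqrt W$ make all evaluations accurate except with probability $\delta$.

Suppose that all evaluations are accurate and that the event of Proposition~\ref{prop:close} holds. This has probability at least $1-2\delta$. We prove by induction that
\begin{equation}\label{eq:inv}
\|\widehat U_i-U^{s_i}\|_2\le\eta\qquad(0\le i\le J).
\end{equation}
We first check that each starting point is within $R_i$ of $U^{s_i}$. For $i=0$, Lemma~\ref{lem:dyn}(i) gives $\|U^{s_0}\|_H^2\le2G^2\tau\le R_0^2$. For $i\ge1$, the induction hypothesis, Lemma~\ref{lem:norm}(iii) and $\widehat U_{i-1}\in\mathcal C$ give
\[
\|\widehat U_{i-1}-U^{s_{i-1}}\|_H^2\le2^{J+4}\eta^2+4\tau G^2s_J\le C\ell^2G^2s_i .
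\]
With Proposition~\ref{prop:close}, this gives $\|\widehat U_{i-1}-U^{s_i}\|_H\le R_i$ when $C_1$ is large. By Lemma~\ref{lem:accel}(ii) and \eqref{eq:breg}, the output of the procedure is within $\eta$ of $U^{s_i}$ in $L^2$. Projecting onto $\mathcal C$ does not increase this distance, which proves \eqref{eq:inv}.

\medskip\noindent\emph{Step 2: a sample from the smoothed target.}
Write $s=s_J$ and $\widehat X=Z_\tau+\widehat U_J(\tau)$. Every $u\in H$ satisfies $|u(\tau)|^2\le2\|u\|_2\|\dot u\|_2$. On the event above, \eqref{eq:inv} and \eqref{eq:eta} therefore give $|\widehat X-X^s_\tau|\le\delta^2/G$. Let $\alpha=\delta/G$, draw an independent $g\sim\gamma$, and put
\[
Y=\widehat X\cos\alpha+g\sin\alpha .
\]
Two Gaussians with covariance $\sin^2\alpha\,I$ and means $x\cos\alpha$ and $x'\cos\alpha$ are at TV distance at most $|x-x'|/\alpha$. Replacing $\widehat X$ by $X^s_\tau$ thus changes the law of $Y$ by at most $3\delta$. Replacing $X^s_\tau$ by an exact sample from $\pi_s$ costs another $\delta$, by Lemma~\ref{lem:dyn}(iii).

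It remains to bound the effect of the rotation on $\pi_s=\varrho\gamma$. We use the Maurey--Pisier argument \cite{Pis86}. For independent $x,g\sim\gamma$, let $x_a=x\cos a+g\sin a$. Its derivative $\dot x_a$ in $a$ is a standard Gaussian independent of $x_a$. The pair $(x_0,x_\alpha)$ is exchangeable, so the rotated measure has density $\E[\varrho(x_\alpha)\mid x]$ with respect to $\gamma$. Its TV distance from $\pi_s$ is at most
\[
\E|\varrho(x_\alpha)-\varrho(x)|\le\int_0^\alpha\E|\la\nabla\varrho(x_a),\dot x_a\ra|\,da\le\alpha\,\E_\gamma|\nabla\varrho|\le\alpha G=\delta .
\]
Altogether, $\TV(\Law(Y),\pi_s)\le5\delta$.

\medskip\noindent\emph{Step 3: removing the smoothing.}
Let $\varphi=f_s-f$, so that $\pi_f\propto e^\varphi\pi_s$. Apply Lemma~\ref{lem:bias} with $G'=G$ and $\lambda=\pm1/(4G^2s)$, noting that $|\lambda|\ge1$. By \eqref{eq:last},
\begin{equation}\label{eq:tail}
\nu(|\varphi|>1)\le2e^{-1/(8G^2s)}\le\delta\qquad\text{for }\nu\in\{\pi_f,\pi_s\}.
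\end{equation}
Consider an ideal trial that draws $Y\sim\pi_s$ and accepts it with probability $\min\{1,e^{\varphi(Y)-1}\}$. By \eqref{eq:tail}, it accepts with probability at least $e^{-2}(1-\delta)\ge1/10$. The accepted law is proportional to $\min\{1,e^{1-\varphi}\}\pi_f$. It dominates $\pi_f$ on $\{\varphi\le1\}$, so it is within $\delta$ of $\pi_f$. Among $n_0=\lceil10\log(2/\eps)\rceil\le21/\eps$ independent trials, at least one accepts except with probability $\eps/2$.

The sampler runs $n_0$ independent copies of Steps 1 and 2 in parallel. In one more round, it estimates each $\varphi(Y)$ by averaging $\lceil\delta^{-2}\rceil$ independent values of $f(e^{-s}Y+\sigma_sg)-f(Y)$. It uses these estimates in the acceptance rule and returns the first accepted point, or $0$ if there is none.

Given $Y$, each value has variance at most $G^2\sigma_s^2\le1$ by the Poincar\'e inequality. The estimate therefore has mean absolute error at most $\delta$. The function $t\mapsto\min\{1,e^{t-1}\}$ is $1$-Lipschitz, so each point together with its acceptance bit is within $6\delta$ in TV of an ideal trial. The total error is at most $6n_0\delta+\delta+\eps/2\le\eps$.

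\medskip\noindent\emph{Depth and width.}
We have $(R_i/r_i)^2\le1+C\ell^5G^2/\log W$ and $\log(1/\zeta_i)\le C\ell$. Summing over the $J+1$ scales, the depth is at most
\[
C\ell^2\Big(1+\frac{\ell^5G^2}{\log W}\Big)^{1/3}\le C\ell^4\Big(1+\frac{G^2}{\log W}\Big)^{1/3}.
\]
Each round uses at most $(G/\eps)^{C_2}\sqrt W$ queries for a universal $C_2$. This is at most $W$ when $W\ge(G/\eps)^{2C_2}$.
\end{proof}

\subsection{Means and normalizing constants}

\begin{proof}[Proof of Theorem~\ref{thm:meanmode}(i)]
Let $n=\lceil10^4G^2/\eps^2\rceil$. Use Theorem~\ref{thm:upper} in parallel to draw independent samples $X_i$ from $\pi_f$ and $X_i'$ from $\pi_{(i/n)f}$ for $i\in[n]$, each with TV error $10^{-3}/n$. At a cost of $0.002$ in probability, we may treat them as exact. Query all of them in one more round.

Integration by parts gives $\E_{\pi_f}x=-\E_{\pi_f}\nabla f$. Hence $-\frac1n\sum_i\nabla f(X_i)$ estimates the mean with mean squared error at most $G^2/n$.

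Next, $\log\int e^{-f}d\gamma=-\int_0^1\E_{\pi_{\lambda f}}f\,d\lambda$. The derivative of $\E_{\pi_{\lambda f}}f$ in $\lambda$ is $-\operatorname{Var}_{\pi_{\lambda f}}f$, and this variance is at most $G^2$ by the Poincar\'e inequality. Hence the estimate $-\frac1n\sum_if(X_i')$ has bias and variance at most $G^2/n$. Chebyshev's inequality, applied to both estimates, finishes the proof.
\end{proof}

\begin{remark}\label{rem:opt}
Theorem~\ref{thm:upper} recovers the parallel optimization rate of \cite{BJLLS19}. Let $F$ be convex and $1$-Lipschitz on $\R^d$, with a minimizer in the unit ball, and let $\eta\le1/2$. Take $f(x)=(d/\eta)F(x/\sqrt d)$, so that $G=\sqrt d/\eta$. Convexity and integration by parts give $\E_{\pi_f}V\le\min V+d$. It follows that $\E_{\pi_f}F(x/\sqrt d)\le\min F+3\eta/2$. One sample therefore gives accuracy $O(\eta)$ with constant probability, in $\widetilde O(d^{1/3}\eta^{-2/3})$ rounds.
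\end{remark}

\appendix

\section{Proofs for the lower bound}

\subsection{Proof of Lemma~\ref{lem:chain}: the wall and the chain}\label{app:chain}

The function $w_t$ is a maximum of affine functions with slopes of norm at most $1$. Since $0\in K_t$, we have $w_t\ge0=w_t(0)$. The coefficients $1-8j\theta$ lie in $[7/8,1]$. This gives (i).

For (iv), at the point $(a\sum_ju_j,b)$ every $p_j$ is at most $b-a-1<0$, and $w_N\le aN\theta=a/64$.

Now assume $(\mathrm A_t)$ and write $r=r_t(x)$. Let $x^\perp$ be the component of $x$ orthogonal to $u_1,\dots,u_{t-1}$. If $r>0$, then $x^\perp/r\in K_N$, and so
\begin{equation}\label{eq:wall}
w_t(x)\ge w_N(x)\ge r-\tfrac12 .
\end{equation}
This also holds when $r=0$. There are two cases.
\begin{itemize}
\item If $r\ge2b$, then \eqref{eq:wall} gives $h(x,b)\ge2b-1/2$. For $j>t$, we have $p_j(x,b)\le r/2+\theta r-1<w_t(x)$.
\item If $r<2b$, then $h(x,b)\ge p_t(x,b)\ge(7/8-2\theta)b-1\ge b/2-1$. For $j>t$, we have $p_t(x,b)-p_j(x,b)\ge8\theta b-2\theta r>0$.
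\end{itemize}
This proves (ii). It also shows, by continuity, that $p_j<h_t$ near $(x,b)$ for every $j>t$.

If $(\mathrm B_t)$ holds as well, continuity of the projection gives $v_t(x')\in K_N$ for all $x'$ near $x$. Then $w_N=w_t$ near $x$, and (iii) follows. \qed

\subsection{Proof of Lemma~\ref{lem:hide}: coupling with truncated instances}\label{app:hide}

Consider an auxiliary run with the same seed, in which round $t$ is answered using the function $z\mapsto\lambda h_t(\Psi z,\psi(z))$. In this run, the queries of round $t$ depend only on the seed and $u_1,\dots,u_{t-1}$. The output depends only on the seed and $u_1,\dots,u_T$.

Let $z$ be a query of round $t$ in the auxiliary run, and let $x=\Psi z$. Given the seed and $u_1,\dots,u_{t-1}$, each $u_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension at least $k/2$. The projection of $x$ onto this subspace has norm $r_t(x)$. By the spherical cap bound, $(\mathrm A_t)$ fails with probability at most $2Ne^{-k\theta^2/4}$. The same bound applies to $(\mathrm A_{T+1})$ for the output.

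Given the seed and $u_1,\dots,u_t$, the vector $v_t(x)$ is fixed and has norm at most $1$. So $(\mathrm B_t)$ fails with probability at most $Ne^{-k\theta^2/4}$.

There are at most $TW+1\le NW$ points to consider, and $k\theta^2/4\ge16\log(NW)$. All the conditions therefore hold except with probability $3N^2W(NW)^{-16}<0.001$. When they hold, Lemma~\ref{lem:chain}(iii) and locality show that each auxiliary answer equals the answer for $f$. By induction on the rounds, the auxiliary run and the true run then coincide. \qed

\section{Proofs for the upper bound}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:bias}: smoothing error}

For $a>0$ we have $\partial_af_a=\Delta f_a-\la x,\nabla f_a\ra$. Gaussian integration by parts gives
\[
\frac d{da}\E_\nu f_a=-\E_\nu\la\nabla q,\nabla f_a\ra .
\]
This is justified because $f_a$ has bounded first and second derivatives, locally uniformly in $a>0$, and $e^q$ grows at most exponentially. The right side has absolute value at most $GG'$. Also $\E_\nu f_a\to\E_\nu f$ as $a\downarrow0$, by dominated convergence. With $\varphi=f_s-f_{s'}$, we obtain
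\begin{equation}\label{eq:meanbias}
|\E_\nu\varphi|\le sGG' .
\end{equation}
The function $\varphi$ is $2G$-Lipschitz. So the log-density of $\nu_\lambda\propto e^{\lambda\varphi}\nu$ with respect to $\gamma$ is $(G'+2G|\lambda|)$-Lipschitz. Applying \eqref{eq:meanbias} to $\nu_\lambda$ gives
\[
\Big|\frac d{d\lambda}\log\E_\nu e^{\lambda\varphi}\Big|=|\E_{\nu_\lambda}\varphi|\le sG(G'+2G|\lambda|).
\]
Integrating from $0$ to $\lambda$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:norm}: the spring norm}

Extend the notation by $u_0=0$ and $u_{J+1}=u$. Put $a_j=2^{j/2}\|u-u_j\|_2$ for $0\le j\le J$, and $a_{J+1}=2^{-J/2}\|\dot u\|_2$. Then $\sum_{j=0}^{J+1}a_j^2=\|u\|_H^2$, and
\begin{equation}\label{eq:aj}
\|u-u_j\|_2\le2^{-j/2}a_j,\qquad\|\dot u_j\|_2\le2^{j/2}a_j\qquad(0\le j\le J+1).
\end{equation}

\textbf{(i).} The difference $D_j=u_{j+1}-u_j$ vanishes at time $0$. By \eqref{eq:aj},
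\[
\|D_j\|_\infty^2\le2\|D_j\|_2\|\dot D_j\|_2\le2\sqrt2\,(a_j+a_{j+1})^2 .
\]
Since $u=\sum_{j=0}^JD_j$, the Cauchy--Schwarz inequality gives
\[
\|u\|_\infty\le2^{7/4}\sqrt{J+2}\,\|u\|_H\le6\sqrt J\,\|u\|_H .
\]

\textbf{(ii).} For $j\in[J]$, we have the pointwise identities
\[
\la\dot u_j,u\ra=\tfrac12\tfrac d{dt}|u_j|^2+2^j|u-u_j|^2,\qquad
\la\dot u_j,\dot u\ra=|\dot u_j|^2+2^{j-1}\tfrac d{dt}|u-u_j|^2 .
\]
Also $\la\dot u,u\ra=\frac12\frac d{dt}|u|^2$. All paths start at $0$, so each total derivative has a nonnegative integral. Summing over $j$ gives both inequalities.

\textbf{(iii).} The path $u_j$ is the convolution of $u$ with a probability density, so $\|u_j\|_2\le\|u\|_2$. Hence $\cD(u)\le(1+4\sum_{j=1}^J2^j)\|u\|_2^2\le2^{J+4}\|u\|_2^2$. Finally, \eqref{eq:aj} and the Cauchy--Schwarz inequality give $\|\cK u\|_2\le\sum_{j=1}^{J+1}2^{j/2}a_j\le2^{J/2+1}\|u\|_H$. \qed

\subsection{Proof of Lemma~\ref{lem:dyn}: laws along the dynamics}

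For (i), pair \eqref{eq:path} with $U^s$ and with $\dot U^s$. Lemma~\ref{lem:norm}(ii) and $|\nabla f_s|\le G$ give
\[
\cD(U^s)\le G\sqrt\tau\,\|U^s\|_2\le G\sqrt{\tau\,\cD(U^s)},\qquad\|\dot U^s\|_2^2\le G\sqrt\tau\,\|\dot U^s\|_2 .
\]

For the other two parts, the inequality $|y_j|^2\le2|x|^2+2|x-y_j|^2$ shows that $|x|^2+\sum_j|y_j|^2\le6JQ$. Hence $Q+f_s$ is $\alpha$-strongly convex with $\alpha=1/(3J)$. Let $P_t$ be its Langevin semigroup.

The initial law $\Gamma$ has density proportional to $e^{f_s}$ with respect to $\Pi_s$. By reversibility, the law at time $t$ has density proportional to $P_te^{f_s}$ with respect to $\Pi_s$. Running the diffusion from two points $\xi,\xi'$ with the same noise gives
\[
P_te^{f_s}(\xi)\le\exp\big(Ge^{-\alpha t}|\xi-\xi'|\big)\,P_te^{f_s}(\xi').
\]
Thus $\log P_te^{f_s}$ is $Ge^{-\alpha t}$-Lipschitz.

With respect to $\Gamma$, the log-density at time $t$ is $-f_s+\log P_te^{f_s}$, up to a constant. When the differences $y_j-x$ are held fixed, it is Lipschitz in $x$ with constant $(1+\sqrt{J+1})G\le3\sqrt JG$. These differences are independent of $x$ under $\Gamma$. The density of $X^s_t$ with respect to $\gamma$ is therefore a mixture of functions whose logarithms are $3\sqrt JG$-Lipschitz. Such a mixture has the same property, which proves (ii).

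By the log-Sobolev inequality, the law at time $\tau$ has relative entropy at most $\frac32JG^2e^{-2\alpha\tau}$ with respect to $\Pi_s$. Pinsker's inequality bounds the TV distance by $\sqrt JGe^{-\alpha\tau}\le\delta$. Passing to the $x$-marginal gives (iii). \qed

\subsection{Proof of Lemma~\ref{lem:accel}: ball acceleration}

Replacing $F$ by $F(R\,\cdot)/(\beta R^2)$ and $K$ by $K/\beta$, we may assume that $\beta=R=1$ and $r\le1$. Set
\[
\theta=\frac{r^{2/3}}2,\qquad\rho=\frac r\theta=2r^{1/3},\qquad M=\frac5\zeta,\qquad
N=\Big\lceil\frac{3+\log(2/\zeta)}\theta\Big\rceil,\qquad\omega=\frac1{5N},\qquad\eta=\frac\omega{4M^2}.
\]
We will need gradient errors of at most $\eta$. This holds under (ii) when the exponent in the definition of $n$ is large enough.

The procedure maintains a weight $A$ and points $x,z$. Initially $A=1$ and $x=z=x_0$. It returns $x$ once $A\ge2/\zeta$, or after $N$ phases.

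\paragraph{One phase.}
Put $a=\theta A/(1-\theta)\le2/\zeta$, and take the center $y=(1-\theta)x+\theta z$. For $\|\Delta\|\le\rho$, define
\[
v(\Delta)=a\big(\nabla F(y+\theta\Delta)+K(z+\Delta)\big).
\]
One evaluation within distance $\theta\rho=r$ of $y$ gives an approximation $\hat v(\Delta)$ with error at most $M\eta$. The map $v$ is monotone, and both $v$ and $\Delta\mapsto\Delta+v(\Delta)$ are $M$-Lipschitz.

Let $P$ be the projection onto the centered ball of radius $\rho$. The map
\[
\Delta\longmapsto P\big(\Delta-M^{-2}(\Delta+v(\Delta))\big)
\]
is a contraction with factor $\sqrt{1-M^{-2}}\le1-1/(2M^2)$. At its fixed point $\Delta^\circ$, the vector $-\Delta^\circ-v(\Delta^\circ)$ lies in the normal cone of the ball. Equivalently, $\Delta^\circ=P(-v(\Delta^\circ))$.

Iterate this map from $0$, with $\hat v$ in place of $v$, for $\lceil2M^2\log(1/\eta)\rceil$ steps. The result $\Delta$ satisfies $\|\Delta-\Delta^\circ\|\le\rho\eta+2M\eta\le3M\eta$. One more evaluation gives $\hat v=\hat v(\Delta)$, and then
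\begin{equation}\label{eq:inner}
\|\hat v-v(\Delta)\|\le\omega,\qquad\|\Delta-P(-\hat v)\|\le3M\eta+3M^2\eta+M\eta\le\omega .
\end{equation}
Write $P(-\hat v)=-\chi\hat v$, where $\chi=\min\{1,\rho/\|\hat v\|\}\in(0,1]$. Put $w=z+\Delta$ and $\tilde x=y+\theta\Delta=(Ax+aw)/(A+a)$. The phase ends with the update
\[
A^+=A+\chi a,\qquad x^+=\frac{(1-\chi)Ax+\chi(A+a)\tilde x}{A^+},\qquad z^+=z-\chi\hat v .
\]
Property (i) holds by construction, whatever the errors are.

\paragraph{The potential.}
Let $\Phi=AB(x)+\frac12\|z-x^\star\|^2\ge0$. Initially $\Phi\le1$. The function $B$ is convex, $B(x^\star)=0$, and $\nabla B=\nabla F+Kx^\star$. Hence
\begin{align*}
(A+a)B(\tilde x)-AB(x)&\le\la\nabla B(\tilde x),A(\tilde x-x)+a(\tilde x-x^\star)\ra\\
&=a\la\nabla F(\tilde x)+Kx^\star,w-x^\star\ra\le\la v(\Delta),w-x^\star\ra ,
\end{align*}
where the last step uses $\la K(w-x^\star),w-x^\star\ra\ge0$. By convexity of $B$ and \eqref{eq:inner},
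\[
A^+B(x^+)\le AB(x)+\chi\la v(\Delta),w-x^\star\ra\le AB(x)+\la z-z^+,w-x^\star\ra+\omega\|w-x^\star\| .
\]
Now use the identity
\[
2\la z-z^+,w-x^\star\ra=\|z-x^\star\|^2-\|z^+-x^\star\|^2+\|z^+-w\|^2-\|\Delta\|^2 .
\]
By \eqref{eq:inner}, $\|z^+-w\|\le\omega$. If $\Phi\le2$, then $\|w-x^\star\|\le2+\rho\le4$, and we obtain
\begin{equation}\label{eq:descent}
\Phi^+\le\Phi-\tfrac12\|\Delta\|^2+5\omega .
\end{equation}
Since $5\omega N=1$, induction shows that $\Phi\le2$ throughout.

\paragraph{Counting phases.}
Summing \eqref{eq:descent} shows that the terms $\frac12\|\Delta\|^2$ add up to at most $2$. If $\chi<1$, then $\|P(-\hat v)\|=\rho$. In that case $\|\Delta\|\ge\rho-\omega\ge\rho/2$, so $\frac12\|\Delta\|^2\ge\rho^2/8=\theta$. There are therefore at most $2/\theta$ such phases.

Every other phase multiplies $A$ by $1/(1-\theta)\ge e^\theta$, and $A$ never decreases. So $A$ reaches $2/\zeta$ within $N$ phases. At that point $B(x)\le\Phi/A\le\zeta$. \qed

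\subsection{Proof of Lemma~\ref{lem:est}: reweighted gradient estimates}

For $i\in[m]$, draw $t_i$ uniformly from $[0,\tau]$ and $g_i\sim\gamma$, all independently. Query the point
\[
e^{-s}\big(Z_{t_i}+y(t_i)\big)+\sigma_sg_i ,
\]
and let $\xi_i$ be the subgradient returned. Almost surely $f$ is differentiable at this point, so $\xi_i$ is its gradient and $|\xi_i|\le G$.

Given $u$, put
\[
\mu_i=\frac{e^{-s}}{\sigma_s}\big(u(t_i)-y(t_i)\big),\qquad\Lambda_i=\exp\big(\la g_i,\mu_i\ra-|\mu_i|^2/2\big).
\]
Lemma~\ref{lem:norm}(i) gives $|\mu_i|^2\le\|u-y\|_\infty^2/(2s)\le\frac12\log W$. Hence $\E[\Lambda_i^2\mid t_i]=e^{|\mu_i|^2}\le\sqrt W$.

By Lemma~\ref{lem:norm}(i) again, the linear functional $v\mapsto\tau e^{-s}\Lambda_i\la\xi_i,v(t_i)\ra$ is bounded on $H$. It is represented by some $e_i\in H$ with $\|e_i\|_H\le6\sqrt J\tau G\Lambda_i$. Define $\widehat\nabla(u)$ by
\[
\la\widehat\nabla(u),v\ra_H=\la u,v\ra_2+\frac1m\sum_{i=1}^m\la e_i,v\ra_H\qquad(v\in H).
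\]
The weight $\Lambda_i$ is the density of $\mathcal N(\mu_i,I)$ with respect to $\gamma$, evaluated at $g_i$. By \eqref{eq:grad},
\[
\E[e^{-s}\Lambda_i\xi_i\mid t_i]=\nabla f_s\big(Z_{t_i}+u(t_i)\big).
\]
Averaging over $t_i$ shows that $\E\widehat\nabla(u)=\nabla F_s(u)$. The $e_i$ are independent, so the mean squared error is at most $\E\|e_1\|_H^2/m\le36J\tau^2G^2\sqrt W/m$. \qed

\end{document}
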